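# On the exact seed purity needed by variational inference for topic models

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference for topic models is often started from one seed document per topic. Awasthi and Risteski (2015) proved that a thresholded variant of the updates recovers the ground truth when the seeds are nearly pure and the topics consist almost entirely of anchor words. They observed that the unthresholded updates succeed far outside this regime, and left their analysis open.

We analyze the unthresholded updates and determine the worst-case purity threshold exactly. Suppose documents are sparse, few pairs of topics interfere with each other, and each topic keeps mass $p$ outside the vocabulary of any few other topics. Then the updates converge geometrically from seeds of purity above $1/(1+p)$, and they can fail at every purity below $1/(1+p)$. We need no anchor words and no dominant topic in the corpus documents. For long documents we need no bound on the dynamic range. For almost disjoint topics the threshold is $1/2$. The theorem also covers support initialization, and sampled documents much shorter than the vocabulary.

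The proof shows that one round brings the estimates inside an envelope determined by the corpus, and that later rounds shrink this envelope. Its main tool is a stability bound for the E-step that tolerates overlapping topics and arbitrarily small topic proportions.

## 1 Introduction

Variational inference is a standard way to fit topic models (Blei et al., 2003). It optimizes a non-convex objective, so its output depends on its starting point. A common choice is to start each topic at the word frequencies of one document. How pure must these documents be?

Awasthi and Risteski (2015), henceforth AR, gave the first recovery guarantee for such updates. They modify the M-step so that a topic is re-estimated only from documents in which it appears to dominate. In their theorem for seeded initialization, both the purity and the anchor mass must tend to 1 as the dynamic range of the word probabilities grows. Yet they report that the unmodified updates work at purity $0.6$ and anchor mass $0.2$, even with large dynamic range. They pose the analysis of this regime as an open problem.

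We show that, under their sparsity and almost-disjointness assumptions, randomly chosen seeds of any constant purity above $1/2$ suffice, whatever the anchor mass and dynamic range. This is a special case of a theorem that allows two topics to share most of their mass, and whose purity requirement is optimal. Our subject is the behavior of this particular heuristic, and we make no claim that other algorithms cannot learn these instances.

## 2 Topic models

There are $K$ topics $\beta^*_1,\dots,\beta^*_K$, each a distribution on $N$ words. We write $V_i$ for the support of $\beta^*_i$, and $\beta^*_i(W)$ for its mass on a set of words $W$. Each of $D$ documents independently draws topic proportions $\gamma^*_d$ from a prior. We write $S_d$ for the support of $\gamma^*_d$. The document has word distribution $f^*_d=\sum_i\gamma^*_{d,i}\beta^*_i$, and we observe its word frequencies $\tilde f_d$.

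Let $\beta_{\min}$ and $\gamma_{\min}$ be positive lower bounds on the nonzero entries of $\beta^*$ and $\gamma^*$. The *dynamic range* $B$ is the largest ratio between two nonzero probabilities of the same word.

Most provable methods for this model are designed for the purpose. They rely, for example, on anchor words, which occur in only one topic (Arora et al., 2012; Bing et al., 2020), or on expansion (Anandkumar et al., 2013). Closer to our setting, Li et al. (2016) and Li and Liang (2017) prove convergence from a constant warm start for general linearly independent topics. Their algorithms decode by a pseudo-inverse followed by a threshold, so the results do not apply to variational inference. Arora et al. (2016) and Bing et al. (2022) study the proportions of a single document, given the topics or an estimate of them. For variational inference itself, Pati et al. (2018) and Zhong et al. (2025) study the quality of the variational optimum, and Ghorbani et al. (2019) exhibit an instability when the signal is weak. To our knowledge, AR remains the strongest recovery guarantee for the updates considered here.

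Our main result is stated precisely in Sections 5 and 6.

**Theorem (informal).** *Suppose documents are sparse and weakly correlated, the topics have weighted expansion $p$, and few pairs of topics conflict. Then unthresholded variational inference recovers the model in logarithmically many rounds, from the correct supports or from seeds of purity above $1/(1+p)$. The constant $1/(1+p)$ cannot be lowered.*

For multiplicative accuracy $O(\epsilon)$, the two results for seeded initialization compare as follows.

| | AR, Theorem 3 | Theorem 1 below |
|---|---|---|
| M-step | thresholded | unthresholded |
| Seed purity | tends to 1 as $B$ grows | any constant above $1/(1+p)$ |
| Anchor mass | tends to 1 as $B$ grows | may be zero |
| Overlap of two topics | $o(1)$ | up to $1-p$ |
| Dominant topic in every document | required | not required |
| Number of long documents | $K\log^2N/\epsilon^2$ | $K\log(KN)$ |
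| Corpus document length | all word frequencies accurate | $B\log(KND)/(\gamma_{\min}\epsilon^2)$, given enough documents |

We make one assumption on the seeds that AR do not: a few topics may not contaminate too many of them. Random seeds satisfy it in the setting of AR (Proposition 2), and our theorem is false without it (Proposition 5).

## 3 Variational updates for learning topic models

We use the long-document form of the variational updates, as derived in Section 4.1 of AR before thresholding is introduced. We call the current estimates $\beta^t_k$ *components*. Round $t=0,1,\dots$ has two steps.

- **E-step.** For each $d$, let $\gamma^t_d$ be any minimizer of $KL(\tilde f_d\,\|\,\sum_k\gamma_k\beta^t_k)$ over the probability simplex. Put $f^t_d=\sum_k\gamma^t_{d,k}\beta^t_k$.
- **M-step.** Set
$$\beta^{t+1}_{k,j}=\beta^t_{k,j}\,\frac{\sum_{d=1}^D\gamma^t_{d,k}\,\tilde f_{d,j}/f^t_{d,j}}{\sum_{d=1}^D\gamma^t_{d,k}}.$$

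Terms with $\tilde f_{d,j}=0$ are zero. Document $d$ *uses* component $k$ if $\gamma^t_{d,k}>0$. A component that no document uses is left unchanged.

These are also the updates of Hofmann (1999) and Lee and Seung (2000), with the proportions optimized to convergence in each round.

## 4 Initializations

We treat both initializations of AR.

*Seeded initialization with purity $C$.* Before the corpus is drawn, we are given a seed for each topic $k$. It has topic proportions $s_k$ with support $J_k$, and $s_{k,k}\ge C$. The component $\beta^0_k$ is a distribution that equals $\sum_l s_{k,l}\beta^*_l$ up to entrywise factors $1\pm\epsilon$.

*Support initialization.* Each $\beta^0_k$ is an arbitrary distribution with support $V_k$, and the first E-step is restricted to $S_d$. Later E-steps are unrestricted. In this case we put $J_k=\{k\}$.

In both cases $\beta^0_k$ has support $U_k=\bigcup_{l\in J_k}V_l$. The updates never enlarge a support.

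## 5 Case study 1: Seeds above the threshold, and support initialization

Let $R$ be the least integer such that every word lies in at most $R$ topics and $\sum_l\beta^*_l(V_i)\le R$ for every $i$. Given $\eta\in(0,1)$, two distinct topics $i,k$ *conflict* if $\beta^*_i(U_k)>\eta$ or $\beta^*_k(U_i)>\eta$. Let $\deg(i)$ be one plus the number of topics that conflict with $i$. We assume the following.

- **(A1) Sparse, weakly correlated documents.** Every document and every seed has at most $T$ topics. Moreover $\mathbb E\gamma^*_{d,i}\ge 1/(AK)$ for all $i$, and $\Pr[Z\subseteq S_d]\le A/K^{|Z|}$ for every set $Z$ of two or three topics.
- **(A2) Weighted expansion.** If $|S|\le T$ and $i\notin S$, then $\beta^*_i(\bigcup_{l\in S}V_l)\le1-p$.
- **(A3) Few conflicts.** Every set $Z$ of $R$ topics has $\sum_{i\in Z}\deg(i)\le\eta K$.

The assumptions of AR on the prior imply (A1). Anchor words of mass $p$ imply (A2). Almost disjoint supports imply (A2) with $p=1-o(1)$, even if there are no anchors.

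Put $\lambda=\log(KND)$. We allow two kinds of corpus, where $c$ is the constant in Theorem 1.

- *Long documents.* As in AR, $(1-\epsilon)f^*_d\le\tilde f_d\le(1+\epsilon)f^*_d$ entrywise. The errors may be adversarial.
- *Sampled documents.* Document $d$ consists of $L$ independent words from $f^*_d$, where
$$L\ge\frac{c\lambda}{\gamma_{\min}\epsilon^2}\max\Big\{B,\ \frac{K}{D\beta_{\min}}\Big\}.$$

**Theorem 1.** *Fix $T,A\ge1$, $p\in(0,1]$ and $C\in(\frac1{1+p},1]$. There are $\eta,c>0$, depending only on these constants, with the following property. Assume (A1)–(A3), let $0<\epsilon\le\eta$, and take $D\ge cK\lambda$ long or sampled documents. Use seeded initialization with purity $C$, or support initialization. Then, with probability at least $1-1/K$, for all $t\ge c\log\frac1{\epsilon\gamma_{\min}\beta_{\min}}$ and all $i,d$,*
$$|\beta^t_{i,j}-\beta^*_{i,j}|\le7\epsilon\,\beta^*_{i,j}\quad(j\in V_i),\qquad \sum_{j\notin V_i}\beta^t_{i,j}\le2^{-t},\qquad |\gamma^t_{d,i}-\gamma^*_{d,i}|\le c\epsilon\,\gamma^*_{d,i}.$$

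In particular, the topic set of every document is recovered exactly. For long documents the good event does not depend on $\epsilon$. So if $\tilde f_d=f^*_d$, the iterates converge geometrically to the ground truth.

Call the seeds *random* if seed $k$ is drawn independently from the prior conditioned on $\gamma_k\ge C$, and each of these events has probability at least $1/(AK)$.

**Proposition 2.** *For all $T,A,\eta$ there is $\eta'>0$ such that the following holds. Assume (A1) and one of these two conditions:*

*(a) every word lies in at most $\eta'K$ topics, and $\beta^*_i(V_l)\le\eta'$ for all $i\ne l$;*

*(b) $R\le\eta'\sqrt K$.*

*Then (A3) holds for support initialization, and it holds with probability at least $1-1/K$ for random seeds.*

Case (b) allows, for example, families of up to $\eta'\sqrt K$ topics that place 80% of their mass on a shared family vocabulary. Case (a) contains the setting of AR. There (A2) holds with any $p\le1-T\eta'$. Choosing first $p<1$ with $C>1/(1+p)$, then $\eta$, and then $\eta'$, gives the following.

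**Corollary 3.** *Fix $T,A$ and $C>1/2$. Under (A1) and condition (a) with $\eta'$ small enough, the guarantee of Theorem 1 holds for random seeds of purity $C$, with probability at least $1-2/K$.*

**Outline of the proof.** Call a document *tangled* if two of its topics conflict. Tangled documents are rare. But each topic may own only about a $1/K$ fraction of the corpus, so they could still overwhelm a component. The proof has three phases.

- *Phase I: Entering the envelope.* In an untangled document, the first E-step predicts each word with at least about $C$ times its true probability. The seed of an absent topic has mass at most $1-Cp$ on the words of the document. If $1-Cp<C$, the optimality conditions give that seed weight zero. One M-step then yields $(1-\delta)\beta^*_k\le\beta^1_k\le(1+\delta)\beta^*_k+2h_k$ for a small $\delta$. Here $h_k$ is a fixed vector of small mass that records all counts which could be misassigned to $k$.
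- *Phase II: Shrinking the envelope.* A tangled document may lose a topic of very small proportion. We prove that the lost mass is at most proportional to the current excess in the components. It follows that the coefficient of $h_k$ halves in every round.
- *Phase III: Contraction of the multiplicative error.* Once that coefficient is negligible, every document has the correct support. The multiplicative error then contracts to the noise level.

Lone words and the tracking of multiplicative errors come from AR. We certify zero weights by a primal–dual witness (Wainwright, 2009). Bing et al. (2022) applied this method to topic proportions, and they also derive error bounds from a quadratic consequence of the optimality conditions. The new ingredients are the envelope $h_k$, the stability bound of Lemma 10, and the matching lower bound.

## 6 Case study 2: When seeds fail

The inequality $1-Cp<C$ in Phase I cannot be relaxed.

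**Theorem 4.** *Let $p\in(0,1)$ and $0<C<1/(1+p)$. There is $A$ such that, for every $\eta\in(0,1)$ and $K\ge12/\eta$, some instance with seeds of purity $C$ satisfies (A1)–(A3) with $T=2$ and has the following property. With noiseless documents, and with probability tending to 1 as $D\to\infty$, for every $t\ge2$ and every permutation $\pi$,*
$$\max_i\ \tfrac12\|\beta^t_{\pi(i)}-\beta^*_i\|_1\ge p.$$
*In this instance every topic has anchor mass at least $p$, and the dynamic range is constant.*

In the construction, component 2 is captured by topic 3, and component 1 is left to explain both topics 1 and 2. It shows that anchor mass $0.2$ alone does not explain the experiments of AR. If the other 80% may be shared between two topics, the worst-case threshold is $5/6$.

Some restriction on the seeds beyond purity is also necessary.

**Proposition 5.** *Theorem 1 is false without (A3), even for disjoint topics, noiseless documents and $C=0.6$.*

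## 7 Discussion and open problems

The threshold $1/(1+p)$ is a worst-case one. The failing instance has unbalanced topic frequencies, and balanced priors may admit a lower threshold. Our constants are exponential in $T$, and we have not optimized them.

Three extensions remain open. First, (A3) excludes words common to all topics. AR handle a very small mass of such words when almost all documents are nearly pure, and our theorem does not subsume that result. Second, although the corpus documents may be short, the $K$ seeds must have accurate word frequencies. Third, we use the updates of Section 3 on short documents as well, so the analysis does not cover the Dirichlet terms in the finite-length updates of Blei et al. (2003).

---

# Supplementary material

## A Notation

Inequalities, products and quotients of vectors are entrywise. We write $\hat{\mathbb E}$ for the average over the $D$ documents, and $m_k=\hat{\mathbb E}\gamma^*_{d,k}$. Let $w_{d,j}=\tilde f_{d,j}/f^*_{d,j}$, with $w_{d,j}=0$ when $f^*_{d,j}=0$. For a vector $x$ on the words, put
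$$\langle x\rangle_d=\sum_jw_{d,j}x_j.$$
Within a document we ignore words with $w_{d,j}=0$.

Given components $\beta$ and proportions $\gamma_d$, write
$$f_d=\sum_k\gamma_{d,k}\beta_k,\qquad r_d=\frac{f^*_d}{f_d},\qquad \phi_{d,j,k}=\frac{\gamma_{d,k}\beta_{k,j}}{f_{d,j}},\qquad \mu_{d,k}=\langle\beta_kr_d\rangle_d.$$
The gradient of the E-step objective is $-\mu_d$, and $\sum_k\gamma_{d,k}\mu_{d,k}=1$. Hence $\gamma_d$ is optimal if and only if
$$\mu_{d,k}\le1\ \text{ for all }k,\qquad \mu_{d,k}=1\ \text{ whenever }\gamma_{d,k}>0.\tag{A.1}$$
The same holds for a restricted E-step, with $k$ ranging over the allowed components. By strict convexity, all minimizers give the same $f_d$ on the observed words, and hence the same $\mu_d$.

We call $\beta$ *admissible* if each $\beta_k$ is a distribution with $V_k\subseteq\operatorname{supp}\beta_k\subseteq U_k$. We write $\beta^+$ for the result of one round.

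## B Case study 1: Proof of Theorem 1

Fix the constants
$$M=\frac{2000}{p^2},\quad \Lambda=M^{T+1},\quad \delta_0=\frac p{8\Lambda},\quad \rho=C(1+p)-1,\quad \xi=\min\Big\{\frac{\delta_0}{10},\frac\rho6\Big\}.$$
We will take $\eta\le\xi$, so that $\epsilon\le\xi$.

### B.1 Regular corpora

For $i\in S_d$, define the *lone* words $P_{d,i}$ and their subset $P'_{d,i}$ by
$$P_{d,i}=V_i\setminus\bigcup_{l\in S_d\setminus\{i\}}V_l,\qquad P'_{d,i}=V_i\setminus\bigcup_{l\in S_d\setminus\{i\}}U_l.$$
Document $d$ is *ambiguous for $(k,j)$* if it is tangled, or if $k\in S_d$ and $j\in U_l$ for some $l\in S_d\setminus\{k\}$. Let $\chi_{d,k,j}$ be the indicator of this event.

Let $X_{d,k}=S_d$ if $d$ is tangled. If $d$ is untangled, let $X_{d,k}=S_d\setminus\{k\}$ when $k\in S_d$, and $X_{d,k}=\emptyset$ otherwise. The envelope is
$$h_{k,j}=\frac{\mathbf 1[j\in U_k]}{m_k}\ \hat{\mathbb E}\Big[w_{d,j}\sum_{l\in X_{d,k}}\beta^*_{l,j}\Big].$$

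The corpus is *regular* if all $m_k$ are positive and the following hold.

- **(R1)** For $i\in S_d$, $|\langle\beta^*_i\rangle_d-1|\le\epsilon$ and $\langle\beta^*_i\mathbf 1_{P_{d,i}}\rangle_d\ge p-\epsilon$. For $k\notin S_d$, $\langle\beta^*_k\rangle_d\le1-p+\epsilon$.
- **(R2)** If $d$ is untangled and $i\in S_d$, then $\langle\beta^*_i\mathbf 1_{P'_{d,i}}\rangle_d\ge1-\xi$.
- **(R3)** For $j\in V_k$, $|\hat{\mathbb E}[\gamma^*_{d,k}w_{d,j}]-m_k|\le\epsilon m_k$.
- **(R4)** For all $k,j$, $\hat{\mathbb E}[\chi_{d,k,j}w_{d,j}]\le\xi m_k$.
- **(R5)** For all $k,d$, $\|h_k\|_1\le\xi$ and $\langle h_k\rangle_d\le\xi$.

**Lemma 6.** *If $\eta$ is small enough and $c$ is large enough, then under the hypotheses of Theorem 1 the corpus is regular with probability at least $1-1/K$.*

We prove this in Appendix E. The rest of this appendix is deterministic and assumes regularity, so no fresh documents are needed between rounds.

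For $\delta<1$, let $\mathcal B(\delta,\tau)$ be the set of tuples of distributions with
$$(1-\delta)\beta^*_k\le\beta_k\le(1+\delta)\beta^*_k+\tau h_k\qquad\text{for all }k.$$
Such tuples are admissible. If $\beta\in\mathcal B(\delta,\tau)$ with $\epsilon\le\delta\le\delta_0$ and $\tau\le2$, then (R1) and (R5) give
$$|\langle\beta_i\rangle_d-1|\le3\delta+\tau\xi\quad(i\in S_d),\qquad \langle\beta_k\rangle_d\le1-p+3\delta+\tau\xi\le1-\frac p2\quad(k\notin S_d).\tag{B.1}$$

### B.2 Phase I: Entering the envelope

We first give a criterion for an untangled document to use only its own topics.

**Lemma 7.** *Let $\beta$ be admissible, with $\beta_i\ge a\beta^*_i$ for all $i$ and some $a>0$. Let $d$ be untangled, and suppose $\langle\beta_k\rangle_d<(1-\xi)a$ for all $k\notin S_d$. Then every E-step solution is supported in $S_d$ and satisfies $f_d\ge(1-\xi)af^*_d$.*

*Proof.* Let $\gamma_d$ solve the problem restricted to $S_d$. For $i\in S_d$ and $j\in P'_{d,i}$ we have $\phi_{d,j,i}=1$ and $f^*_{d,j}=\gamma^*_{d,i}\beta^*_{i,j}$. By (A.1) and (R2),
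$$\gamma_{d,i}=\gamma_{d,i}\mu_{d,i}=\sum_j\tilde f_{d,j}\phi_{d,j,i}\ge(1-\xi)\gamma^*_{d,i}.$$
Hence $f_d\ge(1-\xi)af^*_d$, which gives $\mu_{d,k}<1$ for $k\notin S_d$. So $\gamma_d$ also solves the unrestricted problem. Every other solution has the same $\mu_d$. It is therefore supported in $S_d$, and the same bound applies to it. ∎

Next we describe the M-step. Put $n_{k,j}=\hat{\mathbb E}[\tilde f_{d,j}\phi_{d,j,k}]/m_k$. By (A.1), $\beta^+_k=n_k/\|n_k\|_1$.

**Lemma 8.** *Let $\beta$ be admissible, and suppose $\gamma_d$ is supported in $S_d$ for every untangled $d$. Then*
$$n_{k,j}=(1\pm\epsilon)\beta^*_{k,j}+\frac1{m_k}\hat{\mathbb E}\Big[\chi_{d,k,j}w_{d,j}\big(f^*_{d,j}\phi_{d,j,k}-\gamma^*_{d,k}\beta^*_{k,j}\big)\Big].\tag{B.2}$$
*Moreover $\|n_k\|_1\ge1-2\xi$ and $\beta^+\in\mathcal B(4\xi,2)$.*

*Proof.* Suppose $d$ is not ambiguous for $(k,j)$. If $k\notin S_d$, then $\phi_{d,j,k}=\gamma^*_{d,k}=0$. If $k\in S_d$, then no other component used by $d$ contains $j$, and neither does any other topic of $d$. In both cases $\tilde f_{d,j}\phi_{d,j,k}=w_{d,j}\gamma^*_{d,k}\beta^*_{k,j}$. Together with (R3), this proves (B.2).

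The difference in parentheses in (B.2) is at least $-\beta^*_{k,j}$. By the definition of $X_{d,k}$, it is at most $\mathbf 1[j\in U_k]\sum_{l\in X_{d,k}}\beta^*_{l,j}$. Using (R4) for the lower bound,
$$(1-2\xi)\beta^*_k\le n_k\le(1+\xi)\beta^*_k+h_k.$$
By (R5), $\|n_k\|_1\in[1-2\xi,1+2\xi]$. Normalizing gives the last claim. ∎

**Lemma 9.** *Under either initialization, $\beta^1\in\mathcal B(\delta_0,2)$.*

*Proof.* For support initialization, Lemma 8 applies directly. For seeds, $\beta^0_i\ge a\beta^*_i$ with $a=(1-\epsilon)C$. If $k\notin S_d$, then (R1) gives
$$\langle\beta^0_k\rangle_d\le(1+\epsilon)(1+\epsilon-s_{k,k}p)\le C-\rho+3\xi<C-2\xi\le(1-\xi)a.$$
Now apply Lemmas 7 and 8. ∎

### B.3 Stability of the E-step

The next lemma holds for every document, tangled or not. Its constants do not depend on $\gamma_{\min}$ or $B$.

**Lemma 10.** *Let $\beta\in\mathcal B(\delta,\tau)$ with $\epsilon\le\delta\le\delta_0$ and $\tau\le2$. Every E-step solution satisfies*
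$$|\gamma_{d,i}-\gamma^*_{d,i}|\le\Lambda\delta\,\gamma^*_{d,i}+\frac{\tau\xi}\delta\qquad(i\in S_d).$$

*Proof.* Drop the index $d$ and put $\theta=\tau\xi$. Split $\beta_k=b_k+\ell_k$, where $b_k=\min\{\beta_k,(1+\delta)\beta^*_k\}$. Then $b_k=(1\pm\delta)\beta^*_k$, $\ell_k\ge0$ and $\langle\ell_k\rangle\le\theta$.

*Step 1: finding a gap.* There are at most $T$ relative errors $|\gamma_i-\gamma^*_i|/\gamma^*_i$ with $i\in S$. So one of the intervals $(M^n\delta,M^{n+1}\delta]$, $0\le n\le T$, contains none of them. Call it $(\alpha,M\alpha]$. Then $\delta\le\alpha\le\Lambda\delta$ and $M\alpha\le1$, so $\alpha\le p^2/2000$.

Let $I\subseteq S$ be the set of topics with relative error above $M\alpha$. The other topics of $S$ have relative error at most $\alpha$, and so satisfy the lemma. Put
$$E=\sum_{i\in I}|\gamma_i-\gamma^*_i|,\qquad \Gamma=\sum_{i\in I}(\gamma_i+\gamma^*_i),\qquad \sigma=\sum_{k\notin S}\gamma_k.$$
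Then $E\le2$ and $E\le\Gamma\le3E/(M\alpha)$. It suffices to prove $E\le\theta/\delta$. Suppose not. Then $E>0$ and $\theta<\alpha E$.

*Step 2: using optimality.* Let $\gamma'$ equal $\gamma^*$ on $I$, equal $\gamma$ on $S\setminus I$, and vanish outside $S$. Put
$$u=\gamma'-\gamma,\qquad f'=\sum_k\gamma'_k\beta_k,\qquad z=f'-f,\qquad \ell=\sum_k\gamma'_k\ell_k.$$
Since $\sum_k\gamma'_k\le2$, we have $\langle\ell\rangle\le2\theta$. Also
$$(1-2\alpha)f^*\le f'\le(1+3\alpha)f^*+\ell.\tag{B.3}$$
By (A.1), $\sum_ku_k(\mu_k-1)=\sum_k\gamma'_k(\mu_k-1)\le0$. Therefore, by (B.1),
$$\langle z(r-1)\rangle\le\sum_ku_k\big(1-\langle\beta_k\rangle\big)\le(3\delta+\theta)E-\frac p2\sigma\le5\alpha E-\frac p2\sigma.\tag{B.4}$$

*Step 3: a pointwise inequality.* We claim that at every observed word,
$$z(r-1)\ge\frac{z^2}{f+f'}-6\alpha|z|-2\ell.\tag{B.5}$$
Let $\omega=f^*/f'$, so that $z(r-1)=\omega z^2/f+(\omega-1)z$. There are three cases.

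- If $\omega\ge1$, then $\omega\le1+3\alpha$ by (B.3). The expression is at least $z^2/f-3\alpha|z|$.
- If $\omega<1$ and $z\le0$, then $|z|\le f$. The expression equals $\omega z^2/f+(1-\omega)|z|$, which is at least $z^2/f$.
- If $\omega<1$ and $z>0$, then $f$ and $z$ are at most $f'$. The expression is at least $z^2/f'-2(1-\omega)z$. By (B.3), $1-\omega\le3\alpha+\ell/f'$, so $(1-\omega)z\le3\alpha z+\ell$.

This proves (B.5). Let $Q=\langle z^2/(f+f')\rangle$. By (B.1), $\langle|z|\rangle\le2E+\sigma$. Combining (B.4) and (B.5),
$$Q\le5\alpha E-\frac p2\sigma+6\alpha(2E+\sigma)+4\theta\le21\alpha E-\frac p4\sigma.$$
Hence $Q\le21\alpha E$ and $\sigma\le84\alpha E/p\le pE/20$.

*Step 4: the lone words.* The sets $P_i$ with $i\in I$ are disjoint. Let $P$ be their union. On $P_i$, every $b_l$ with $l\in S\setminus\{i\}$ vanishes, and $\langle b_i\mathbf 1_{P_i}\rangle\ge p/2$ by (R1). Thus
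$$\langle|z|\mathbf 1_P\rangle\ge\frac p2E-\theta E-\sigma\ge\frac p3E,\qquad \langle(f+f')\mathbf 1_P\rangle\le2\Gamma+3\theta+\sigma\le3\Gamma.$$
By Cauchy–Schwarz,
$$\frac{p^2E^2}9\le Q\cdot3\Gamma\le21\alpha E\cdot\frac{9E}{M\alpha}.$$
This gives $M\le1701/p^2$, a contradiction. ∎

### B.4 Phase II: Shrinking the envelope

**Lemma 11.** *If $\beta\in\mathcal B(\delta_0,\tau)$ and $\tau\le2$, then*
$$n_k\le(1+4\xi)\beta^*_k+\tfrac25\tau h_k\quad\text{for all }k,\qquad\text{and}\qquad\beta^+\in\mathcal B(\delta_0,\tau/2).$$

*Proof.* By (B.1), Lemma 7 applies with $a=1-\delta_0$. So untangled documents are supported in $S_d$ and satisfy $f^*_d\le2f_d$. Lemma 8 then gives the lower bound on $\beta^+$.

For a tangled document, Lemma 10 and $\Lambda\delta_0\le1/8$ give $\gamma^*_{d,i}\le\frac87(\gamma_{d,i}+\tau\xi/\delta_0)$. Hence
$$f^*_d\le2f_d+\frac{2\tau\xi}{\delta_0}\sum_{l\in S_d}\beta^*_l.$$
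We have $f_{d,j}\phi_{d,j,k}\le\beta_{k,j}$ and $\phi_{d,j,k}\le\mathbf 1[j\in U_k]$. So every document satisfies
$$f^*_{d,j}\phi_{d,j,k}\le2\beta_{k,j}+\frac{2\tau\xi}{\delta_0}\mathbf 1[j\in U_k]\sum_{l\in X_{d,k}}\beta^*_{l,j}.$$
Substitute this into (B.2), and use (R4) and $\xi\le\delta_0/10$:
$$n_k\le(1+\epsilon)\beta^*_k+2\xi\beta_k+\frac{2\tau\xi}{\delta_0}h_k\le(1+4\xi)\beta^*_k+\frac25\tau h_k.$$
Dividing by $\|n_k\|_1\ge1-2\xi$ gives the upper bound on $\beta^+$. ∎

### B.5 Phase III: Contraction of the multiplicative error

**Lemma 12.** *Let $\beta\in\mathcal B(\delta,\tau)$ with $\epsilon\le\delta\le\delta_0$ and $\tau\le\epsilon^2\gamma_{\min}\beta_{\min}$. Then $|\gamma_{d,i}-\gamma^*_{d,i}|\le2\Lambda\delta\gamma^*_{d,i}$ for all $d,i$. Moreover,*
$$|\beta^+_{k,j}-\beta^*_{k,j}|\le(3\epsilon+\delta/2)\,\beta^*_{k,j}\qquad(j\in V_k).$$

*Proof.* Put $x=\Lambda\delta\le p/8$. For $i\in S_d$, the first claim follows from Lemma 10, since $\tau\xi/\delta\le\delta\gamma_{\min}$. It implies $f_d\ge(1-3x)f^*_d$. For $k\notin S_d$, (B.1) now gives
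$$\mu_{d,k}\le\frac{1-p/2}{1-3x}<1,$$
so $\gamma_{d,k}=0$.

Let $k\in S_d$ and $j\in V_k$. All entries of $\tau h$ are at most $\delta\gamma_{\min}\beta_{\min}$. Therefore
$$\frac{\gamma_{d,k}}{\gamma^*_{d,k}}=1\pm2x,\qquad\frac{\beta_{k,j}}{\beta^*_{k,j}}=1\pm x,\qquad\frac{f_{d,j}}{f^*_{d,j}}=1\pm3x.$$
As $x\le1/8$, it follows that $f^*_{d,j}\phi_{d,j,k}=(1\pm10x)\gamma^*_{d,k}\beta^*_{k,j}$. This also holds for $k\notin S_d$, where both sides vanish.

We have $10x\xi\le\delta/8$. So (B.2) and (R4) give $n_{k,j}=(1\pm a)\beta^*_{k,j}$ on $V_k$, where $a=\epsilon+\delta/8$. By Lemma 11, the mass of $n_k$ outside $V_k$ is at most $\tau\xi\le a$. Thus $\|n_k\|_1\in[1-a,1+2a]$, and $\beta^+_{k,j}=(1\pm3a)\beta^*_{k,j}$ on $V_k$. ∎

**Proof of Theorem 1.** By Lemmas 9 and 11, $\beta^t\in\mathcal B(\delta_0,2^{2-t})$ for all $t\ge1$. By (R5), the mass of $\beta^t_k$ outside $V_k$ is at most $2^{2-t}\xi\le2^{-t}$.

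Once $2^{2-t}\le\epsilon^2\gamma_{\min}\beta_{\min}$, apply Lemma 12 on $V_k$ and Lemma 11 outside $V_k$. A round then maps $\mathcal B(\delta,\tau)$ into $\mathcal B(3\epsilon+\delta/2,\tau/2)$. Starting from $\delta_0\ge10\epsilon$, the values of $\delta$ stay in $[6\epsilon,\delta_0]$. They are at most $7\epsilon$ after $\lceil\log_2(1/\epsilon)\rceil$ further rounds. Lemma 12 gives the stated bound on $\beta^t$, and relative error at most $14\Lambda\epsilon$ for $\gamma^t$. ∎

## C Case study 2: Proofs of failure

All documents in this appendix are noiseless. We identify a word with the point mass on it.

Say that component $k'$ *dominates* component $k$ in a document if $\beta_k\le\beta_{k'}$ on the words of the document, with strict inequality somewhere. Then $\mu_k<\mu_{k'}\le1$, so $k$ is not used. A component with no mass on the words of the document is not used either.

### C.1 Proof of Theorem 4

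**The instance.** Put $q=1-p$. Since $(1-Cp)/C>1$, we can fix $\nu\in(0,C)$ with
$$\frac{(1-C)p}C+\frac q{C+(1-C)\nu}>1.\tag{C.1}$$
The words are $a_0,\dots,a_K$, and the topics are
$$\beta^*_1=pa_1+qa_0,\qquad\beta^*_2=pa_2+qa_0,\qquad\beta^*_3=(1-\nu q)a_3+\nu qa_0,\qquad\beta^*_k=a_k\quad(k\ge4).$$
The seeds are $\beta^0_k=C\beta^*_k+(1-C)\beta^*_{k+1}$ for $k\le3$, and $\beta^0_k=a_k$ for $k\ge4$.

Every document has a single topic, its *type*. The types have probabilities proportional to $\kappa^2/4,\kappa/2,1,\dots,1$. Here $\kappa>0$ will be chosen small in terms of $p$ and $C$.

Assumption (A1) holds with $A=4/\kappa^2$, and the anchor words give (A2). We have $R=3$, and conflicts occur only among the first four topics. So (A3) holds when $\eta K\ge12$. With probability tending to 1, the type counts satisfy $0<D_1\le\kappa D_2\le\kappa^2D_3$. We assume this from now on.

**The first E-step.** By domination, type 1 uses only component 1, and type $k\ge4$ uses only component $k$.

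Type 2 can use only components 1 and 2, since component 2 dominates component 3. If it used component 2 alone, $\mu_1$ would equal the left side of (C.1), contradicting (A.1). So it uses component 1.

For type 3, the restrictions of the first three components to $V_3$ are
$$qa_0,\qquad Cqa_0+(1-C)\beta^*_3,\qquad C\beta^*_3.$$
Hence $\mu_2=C\mu_1+\frac{1-C}C\mu_3$. Since $C+\frac{1-C}C>1$, components 1 and 3 are not both used. If component 1 were used, we would therefore have $f(a_0)\ge Cq$ and $\mu_1\le\nu q/C<1$, a contradiction. If component 3 were used alone, we would have $\mu_2=(1-Cp)/C>1$. So type 3 uses component 2, and possibly also component 3.

In each case at most two components are available, and they differ on the words of the document. So the solution is unique, and it does not depend on $\kappa$ or $K$. For type $i$, denote it by $\gamma_i$. Denote the corresponding ratio by $r_i$, extended by zero outside $V_i$.

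**The first M-step.** The new component $\beta^1_k$ is the average of the distributions $\beta^0_kr_i$ over the types $i$ that use $k$, with weights $D_i\gamma_{i,k}$. So, as $\kappa\to0$,
$$\beta^1_1\to u:=\beta^0_1r_2,\qquad\beta^1_2\to v:=\beta^0_2r_3.$$
The distribution $u$ has support $\{a_0,a_2\}$. No seed gives $a_0$ more than mass $q$, so $r_2(a_0)\ge1$ and $u(a_0)\ge q$. The distribution $v$ has support $\{a_0,a_3\}$.

The component $\beta^1_3$ equals $\beta^0_3r_3$ if $\gamma_{3,3}>0$, and equals $\beta^0_3$ otherwise. In both cases it does not depend on $\kappa$, it vanishes on $a_1$ and $a_2$, and $\beta^1_3(a_0)<1$. By the definition of $r_3$,
$$\gamma_{3,2}\,v+\gamma_{3,3}\,\beta^1_3=\beta^*_3.\tag{C.2}$$

**The second E-step.** For type $i\in\{1,2\}$, consider putting all weight on component 1. This gives a finite objective, and for $k\ne1$,
$$\mu_k=p\,\frac{\beta^1_k(a_i)}{\beta^1_1(a_i)}+q\,\frac{\beta^1_k(a_0)}{\beta^1_1(a_0)}.$$
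The first term is zero unless $i=k=2$, in which case it tends to zero with $\kappa$. The second term has a limit below 1, because $u(a_0)\ge q$. So for small $\kappa$, types 1 and 2 use only component 1.

We claim that type 3 still uses component 2. By (C.2), its optimal divergence tends to zero with $\kappa$. By Pinsker's inequality, it then suffices to show that $\beta^*_3$ lies outside the convex hull of $u,\beta^1_3,a_4,\dots,a_K$.

Both $u$ and the $a_k$ have mass outside $V_3$, so membership would force $\beta^1_3=\beta^*_3$. If $\gamma_{3,3}=0$, this fails because $\beta^1_3(a_4)>0$. If $\gamma_{3,3}>0$, then (C.2) would give $v=\beta^1_3$, that is, $\beta^0_2=\beta^0_3$ on $V_3$. But these two seeds differ at $a_0$. The claim follows.

**Conclusion.** In the second M-step, component 2 is updated using no document that contains $a_2$. It therefore loses that word. From then on, only component 1 has mass on $a_1$ or $a_2$. Under any matching, one of topics 1 and 2 is paired with a component that misses its anchor word, which has mass $p$. ∎

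### C.2 Proof of Proposition 5

Let $\beta^*_k=a_k$ for all $k$. Take the seeds
$$\beta^0_1=0.6a_1+0.4a_2,\qquad\beta^0_2=0.6a_2+0.4a_3,\qquad\beta^0_3=a_3,$$
$$\beta^0_k=0.6a_k+0.2a_1+0.2a_2\quad(k\ge4).$$
For each $k\ge4$, the prior gives probability $1/K^2$ to the document $0.1a_1+0.9a_k$ and $2/K^2$ to $0.1a_2+0.9a_k$. It gives probability $1/K^2$ to $0.35a_1+0.65a_2$. The remaining probability is spread uniformly over the pure documents $a_k$ with $k\ge3$. Then (A1) and (A2) hold with $T=3$, $A=20$ and $p=1$. Take $K$ large, and then $D$ so large that all document frequencies are within a factor $1\pm1/K$ of their probabilities with high probability.

In the first E-step, a document containing $a_k$ with $k\ge3$ uses only component $k$: at that point all other $\mu_l$ are at most $0.4$. The document $0.35a_1+0.65a_2$ uses only component 1: there $\mu_2=0.975$, and the remaining $\mu_l$ are below $0.45$. So $\beta^1$ has the following properties.

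- $\beta_1(a_1)\ge0.3$ and $\beta_1(a_2)>0.6$.
- $\beta_2=\beta^0_2$ and $\beta_3=a_3$.
- $\beta_k(\{a_1,a_2\})\le1/K$ for $k\ge4$.

These properties persist. Wherever component 2 has mass, it is dominated by component 1 or component 3, so it is never used. Likewise, component $k\ge4$ is used only by documents containing $a_k$. Those documents carry total mass about $0.3/K^2$ on $\{a_1,a_2\}$ and about $1/K$ on $a_k$, which preserves the third property.

Finally, $\mu_1\le1$ implies $r(a_1),r(a_2)\le1/0.3$. So in each document, component 1 collects all but $O(1/K)$ of the mass on $a_1$ and $a_2$. Hence $\beta^+_1=\frac13a_1+\frac23a_2+O(1/K)$, which preserves the first property. No component ever approaches topic 1. ∎

## D Justification of the conflict assumption

We prove Proposition 2. For a set $Z$ of topics, let $Y(Z)$ be the number of $k\notin Z$ with $J_k\cap Z\ne\emptyset$. Under support initialization, $Y(Z)=0$. For random seeds, (A1) gives
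$$\Pr[J_k\cap Z\ne\emptyset]\le|Z|\cdot\frac A{K^2}\cdot AK\qquad(k\notin Z).$$
The seeds are independent, so the Chernoff bound gives
$$\Pr[Y(Z)\ge y]\le\big(eA^2|Z|/y\big)^y.\tag{D.1}$$

*Case (a).* Here $\eta'K\ge1$ and $R\le3\eta'K$. If $\eta'\le\eta/T$, then $i$ and $k$ conflict only when $i\in J_k$ or $k\in J_i$. So for $|Z|=R$,
$$\sum_{i\in Z}\deg(i)\le2TR+T\,Y(Z).$$
Take $y=\eta K/(2T)$. For small $\eta'$, the right side of (D.1) is at most $4^{-K}$, and $2TR\le\eta K/2$. A union bound over at most $2^K$ sets $Z$ proves (A3).

*Case (b).* Fix $i$. Since $\sum_k\beta^*_k(U_i)\le TR$, at most $TR/\eta$ topics $k$ have $\beta^*_k(U_i)>\eta$. If instead $\beta^*_i(U_k)>\eta$, then $J_k$ meets
$$W_i=\{l:\beta^*_i(V_l)>\eta/T\}.$$
Each word lies in at most $R$ topics, so $\sum_l\beta^*_i(V_l)\le R$ and $|W_i|\le TR/\eta$. For small $\eta'$, (D.1) gives $Y(W_i)\le\sqrt K$ except with probability $K^{-2}$. So with probability at least $1-1/K$, every $i$ satisfies
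$$\deg(i)\le1+2TR/\eta+\sqrt K\le3\sqrt K.$$
Any $R$ degrees then sum to at most $3\eta'K\le\eta K$. ∎

## E Estimates on the number and length of documents

We prove Lemma 6. Here $O(\cdot)$ hides constants depending only on $T$ and $A$. We choose $\eta$ small first, and then $c$ large.

We use Bernstein's inequality in the following form. Let $Y$ be a sum of independent variables in $[0,b]$, with mean $\bar Y$. Then with probability at least $1-2e^{-s}$,
$$|Y-\bar Y|\le\sqrt{2\bar Ybs}+bs,\qquad\text{and hence}\qquad\tfrac12\bar Y-2bs\le Y\le2\bar Y+2bs.\tag{E.1}$$
We apply it to a number of sums that is polynomial in $KND$. Taking $s=O(\lambda)$ makes the total failure probability at most $1/K$.

**The prior.** By (A3), the average degree is at most $\eta K/R$. So there are at most $\eta K^2/R$ conflicting pairs. A tangled document containing $l$ contains either a topic that conflicts with $l$, or a conflicting pair not involving $l$. An untangled document with $l\in X_{d,k}$ contains the two distinct topics $k$ and $l$. By (A1),
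$$\Pr[l\in X_{d,k}]\le q_l:=\frac{A\deg(l)}{K^2}+\frac{A\eta}{RK}.$$
If $x\in[0,1]^K$ and $\sum_lx_l\le R$, then $\sum_lx_l\deg(l)$ is at most the sum of the $R$ largest degrees. Therefore
$$\sum_lx_lq_l\le2A\eta/K.\tag{E.2}$$

If $j\in U_k$, then $k$ equals or conflicts with a topic containing $j$. So each word lies in at most $\eta K$ of the sets $U_k$. Apply (E.2) with $x_l=\mathbf 1[j\in V_l]$ to the tangled documents, and (A1) to the other ambiguous ones. This gives
$$\Pr[\chi_{d,k,j}=1,\ f^*_{d,j}>0]\le3A\eta/K.\tag{E.3}$$
Applying (E.2) with $x_l=\beta^*_l(V_i)$ for each $i\in J_k$ gives
$$\mathbb E\sum_{l\in X_{d,k}}\beta^*_l(U_k)\le2AT\eta/K.\tag{E.4}$$

**The topic proportions.** Since $D\ge cK\lambda$, (E.1) shows that $m_k\ge1/(4AK)$ for all $k$. It also shows that the empirical versions of (E.3) and (E.4) are $O(\eta m_k)$. From now on we condition on proportions with these properties.

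Define $\bar h_k$ like $h_k$, but with $w_{d,j}$ replaced by 1. A document that contributes to $\bar h_{k,j}$ is ambiguous for $(k,j)$ and has $f^*_{d,j}>0$. So the empirical versions of (E.4) and (E.3) give
$$\|\bar h_k\|_1=O(\eta),\qquad\bar h_{k,j}\le O(\eta)\max_l\beta^*_{l,j}.\tag{E.5}$$
By (A2), $\beta^*_i(P_{d,i})\ge p$ for $i\in S_d$, and $\beta^*_k(\operatorname{supp}f^*_d)\le1-p$ for $k\notin S_d$. In an untangled document, $\beta^*_i(P'_{d,i})\ge1-T\eta$.

**Long documents.** Here $w_{d,j}=1\pm\epsilon$ on the support of $f^*_d$. The facts just listed give (R1) and (R3). They also give (R2), (R4) and (R5) with $O(\eta)$ in place of $\xi$.

**Sampled documents.** Let $x$ be a fixed vector with $\|x\|_1\le1$ and $0\le x_j\le\max_l\beta^*_{l,j}$. Then $\langle x\rangle_d$ is a sum of $L$ independent terms in $[0,B/(\gamma_{\min}L)]$. Its mean is the mass of $x$ on the support of $f^*_d$. By (E.1), it is within $\epsilon$ of that mean. We apply this to $\beta^*_k$, $\beta^*_i\mathbf 1_{P_{d,i}}$, $\beta^*_i\mathbf 1_{P'_{d,i}}$ and $\bar h_k$, where the last is allowed by (E.5). We obtain (R1), then (R2) with $O(\eta)$ in place of $\xi$, and $\langle\bar h_k\rangle_d=O(\eta)$.

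The averages in (R3) and (R4) are sums over $DL$ independent word positions. Each term lies in $[0,b]$ with $b=1/(DL\gamma_{\min}\beta_{\min})$, and $bs=O(\epsilon^2m_k/c)$. Their means are $m_k$ and $O(\eta m_k)$, respectively. So (E.1) gives (R3), and (R4) with $O(\eta)$ in place of $\xi$.

For $j\in U_k$, the quantity $m_kh_{k,j}$ is also such a sum. It has mean $m_k\bar h_{k,j}$, and its terms are at most $1/(DL\gamma_{\min})$. By (E.1),
$$h_k\le2\bar h_k+\eta\beta_{\min}\mathbf 1_{U_k}\le2\bar h_k+\eta\sum_{l\in J_k}\beta^*_l.$$
Hence $\|h_k\|_1$ and $\langle h_k\rangle_d$ are $O(\eta)$.

For both kinds of corpus, choosing $\eta$ small enough makes every $O(\eta)$ term at most $\xi$. ∎

## References

- A. Anandkumar, D. Hsu, A. Javanmard, S. Kakade (2013). Learning linear Bayesian networks with latent variables. *ICML*.
- S. Arora, R. Ge, A. Moitra (2012). Learning topic models: going beyond SVD. *FOCS*.
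- S. Arora, R. Ge, F. Koehler, T. Ma, A. Moitra (2016). Provable algorithms for inference in topic models. *ICML*. arXiv:1605.08491.
- P. Awasthi, A. Risteski (2015). On some provably correct cases of variational inference for topic models. *NIPS*. arXiv:1503.06567.
- X. Bing, F. Bunea, M. Wegkamp (2020). Optimal estimation of sparse topic models. *JMLR*. arXiv:2001.07861.
- X. Bing, F. Bunea, S. Strimas-Mackey, M. Wegkamp (2022). Likelihood estimation of sparse topic distributions in topic models and its applications to Wasserstein document distance calculations. *Annals of Statistics*. arXiv:2107.05766.
- D. Blei, A. Ng, M. Jordan (2003). Latent Dirichlet allocation. *JMLR*.
- B. Ghorbani, H. Javadi, A. Montanari (2019). An instability in variational inference for topic models. *ICML*. arXiv:1802.00568.
- T. Hofmann (1999). Probabilistic latent semantic analysis. *UAI*.
- D. Lee, H. S. Seung (2000). Algorithms for non-negative matrix factorization. *NIPS*.
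- Y. Li, Y. Liang (2017). Provable alternating gradient descent for non-negative matrix factorization with strong correlations. *ICML*. arXiv:1706.04097.
- Y. Li, Y. Liang, A. Risteski (2016). Recovery guarantee of non-negative matrix factorization via alternating updates. *NIPS*. arXiv:1611.03819.
- D. Pati, A. Bhattacharya, Y. Yang (2018). On statistical optimality of variational Bayes. *AISTATS*. arXiv:1712.08983.
- M. Wainwright (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*.
- C. Zhong, S. Mukherjee, B. Sen (2025). Variational inference for latent variable models in high dimensions. arXiv:2506.01893.
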